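# Closed-Form Layer-wise Networks Reach Full Capacity at Depth log\* n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-wise networks avoid backpropagation by setting each layer's weights to sums of examples. At infinite width, such networks fit any labels. We ask *what this costs at finite width* and *how many layers it takes*, and answer both questions for Gaussian random features. With $L$ layers, storing $n$ labels takes width $(2+o(1))\,n\ln^{(L)}n$, where $\ln^{(L)}$ is the $L$-fold logarithm. Below width $n/2$, no choice of weights works. At width $(\tfrac12+\varepsilon)n$, closed-form weights work, and the depth required is $\log^*n+\Theta(\varepsilon^{-1/3})$. The lower bounds hold for every method that reads the data through matrix–vector products, including full-batch gradient descent on any loss. This determines the number of passes needed to train a perceptron on random patterns, from Hebb's rule up to Cover's limit.

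## 1 INTRODUCTION

A synapse that adds up its inputs is one of the oldest models of learning (Hebb, 1949). It needs none of the backward machinery that makes backpropagation (BP) hard to locate in the brain (Crick, 1989). Wu, Masoomi, Gretton and Dy (2022) showed that a network built one layer at a time from such sums, the class-wise *kernel mean embeddings*, can fit any labels.

Their proof uses infinite width and a vanishing bandwidth. In that regime two layers suffice, and neither width nor depth has a price. At finite width, addition is wasteful. One sum over $m$ random features stores about $m/(2\ln m)$ labels, while the best weights store $2m$. Two questions therefore remain.

1. *Can closed-form weights store as much as optimized weights of the same width?*
2. *How many layers does this take, and could gradient training use fewer passes?*

The answer to Question 1 is yes, without losing even a constant factor. The table answers Question 2. Here $\log^*x$ is the least $k\ge0$ with $\ln^{(k)}x\le1$.

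| Width $m$ | Layers needed to store $n$ labels |
|---|---|
| $(2+o(1))\,n\ln^{(L)}n$ | sharp threshold for depth $L$ |
| $n\le m\le 3n\ln n$ | $\log^*n-\log^*(m/n)+O(1)$ |
| $(\frac12+\varepsilon)n$ | $\log^*n+\Theta(\varepsilon^{-1/3})$ |
| $(\frac12-\varepsilon)n$ | no weights exist (Cover, 1965) |

Each upper bound is achieved by weighted class sums. Each lower bound holds against a learner with unlimited computation between passes. A single layer of weights is thus learned in closed form as quickly as by any full-batch gradient method, to the precision shown.

**Related Work.** The two ends of the table are classical. The threshold $2n\ln n$ for one Hebbian sum is the feedforward form of a result of McEliece et al. (1987). The threshold $n/2$ is due to Cover (1965), and Gardner (1988) extended it to positive margins. The slowdown of particular algorithms near capacity was studied by Opper (1988) and Hwang and Ikeda (2020). Worst-case query bounds for linear separation are polynomial in the inverse margin (Kornowski and Shamir, 2025; Karmarkar et al., 2026), which here means polynomial in $n$. To our knowledge, the thresholds for $L\ge2$, the $\log^*n$ law and the exponent $1/3$ are new.

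We borrow four ideas.

- Repairing the remaining errors with unused features comes from the $O(\log\log n)$-stage algorithm of Kim and Roche (1998) for binary weights. See also Abbe et al. (2022).
- Conditioning a Gaussian matrix on past queries follows Bolthausen (2014) and Bayati and Montanari (2011). Related lower bounds for estimation appear in Simchowitz et al. (2018) and Celentano et al. (2020).
- Building an iteration from martingale increments follows Montanari (2019), El Alaoui and Sellke (2022), and Montanari and Zhou (2024). They ask what many iterations can reach, while we count the iterations.
- Towers of exponentials in the number of rounds are known in feedback coding (Gallager and Nakiboğlu, 2010) and in communication complexity (Sağlam and Tardos, 2013).

## 2 MODELING LAYER-WISE NETWORKS OF FINITE WIDTH

**Features.** Let $x_1,\dots,x_n$ be any distinct inputs, with any labels $y_i\in\{\pm1\}$. Let $\phi(x)\in\mathbb R^m$ be a Gaussian random projection of the feature map of the Gaussian kernel. Its coordinates are independent Gaussian processes with that kernel. Let $A\in\mathbb R^{n\times m}$ have rows $y_i\phi(x_i)^T$.

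As the bandwidth tends to zero, the kernel matrix tends to the identity. Hence $A$ converges in total variation to a matrix of independent $N(0,1)$ entries. We work in this limit, which is also the classical random perceptron.

**Layer Construction.** Layer $l$ gives sample $i$ a scalar *gain* $u_{l,i}$ and forms the difference of the two class sums,

$$\sum_{i:\,y_i=1}u_{l,i}\,\phi(x_i)-\sum_{i:\,y_i=-1}u_{l,i}\,\phi(x_i)=A^Tu_l. \tag{1}$$

It keeps a prescribed block of coordinates. It then either rescales the result or orthonormalizes it against the earlier weights. This gives the weight $w_l$.

The gain is a prescribed function of the sample's own earlier outputs $y_iw_k^T\phi(x_i)$, $k<l$, and of finitely many random numbers attached to the sample. The network predicts the sign of $w^T\phi(x)$, where $w$ is a prescribed linear combination of the $w_l$. Everything prescribed is fixed before the data are seen. We call this a *closed-form network*.

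**Network Objective.** The weights *store* the data if every coordinate of $Aw$ is positive. Two training samples then receive the same prediction exactly when they share a class, which is the Neural Indicator Kernel of Wu et al.

**What Are We Comparing Against?** An *$L$-pass learner* does the following in each pass.

1. It chooses $b$ vectors $u\in\mathbb R^n$ and receives each $A^Tu$.
2. It chooses $b$ vectors $v\in\mathbb R^m$ and receives each $Av$.

In pass $L$ it outputs $w$ in place of the second step. Its choices may be arbitrary randomized functions of everything seen so far. We allow any $b\le n^{1/5}$.

A closed-form network of depth $L$ is such a learner. So are $L$ steps of a full-batch gradient method started at zero, with any loss of $Aw$, any momentum and any adaptive step sizes. Another starting point costs one more pass.

**Key Difference From the Original Architecture.** Our first layer has all gains equal to one, so it is the kernel mean embedding of Wu et al. Our later layers read the features through a skip connection and weight their sums by gains.

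## 3 ANALYZING DEPTH AND WIDTH

Below, $\varepsilon>0$ is fixed and "w.h.p." means with probability tending to one as $n\to\infty$. The constants $c,C,\varepsilon_0>0$ are absolute. We prove the first theorem in App. B.

**Theorem 1.** *A closed-form network of depth at most $L$ stores the data w.h.p. in each of the following cases.*

*I. $L$ is fixed and $m\ge(2+\varepsilon)\,n\ln^{(L)}n$.*

*II. $n\le m\le3n\ln n$ and $L\ge\log^*n-\log^*(m/n)+C$.*

*III. $\varepsilon<\varepsilon_0$, $m\ge(\frac12+\varepsilon)n$ and $L\ge\log^*n+C\varepsilon^{-1/3}$.*

Parts I and II rest on one observation. Summing over the fraction $p$ of samples that are still wrong repairs them and adds noise of variance $O(p)$ to the others. The next error fraction is therefore $e^{-\Omega(1/p)}$.

**Can Optimization Do Better?** It cannot, as we prove in App. C.

**Theorem 2.** *Every $L$-pass learner fails to store the data w.h.p. in each of the following cases.*

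*I. $L$ is fixed and $m\le(2-\varepsilon)\,n\ln^{(L)}n$.*

*II. $n\le m\le3n\ln n$ and $L\le\log^*n-\log^*(m/n)-C$.*

*III. $\varepsilon<\varepsilon_0$, $m\le(\frac12+\varepsilon)n$ and $L\le\log^*n+c\,\varepsilon^{-1/3}$.*

The proof splits each pass into a correction that the learner controls and fresh Gaussian noise that it does not. The corrections have a fixed total budget, and each is chosen before its own noise is seen.

**Why Is the Exponent One Third?** Intuitively, at capacity half of the samples sit on the decision boundary. Noise must then be cancelled on $n/2$ constraints with $n/2$ weights, and each cancellation creates as much noise as it removes.

Now give slack of order $r$ to the samples whose gains are of order $r$. They form a fraction of order $r$, so this costs width of order $r^3n$. In return, the noise shrinks by a factor $1-\Theta(r)$ per layer. Spare width $\varepsilon n$ pays for $r\approx\varepsilon^{1/3}$. Spreading the slack over several scales avoids an extra logarithm.

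## 4 NONLINEAR NETWORKS

Could BP escape the $\log^*n$ law by training hidden units? Let the learner output first-layer weights $W\in\mathbb R^{m\times b}$, scaled so that $\|W\|_F\le1$, together with a *head* $h:\mathbb R^b\to\{\pm1\}$. The head comes from any fixed family of at most $e^{\sqrt n}$ measurable maps. For example, it may be a deep network described by $\sqrt n$ bits.

We say that $(W,h)$ stores the data if, for every $i$, we have $h=y_i$ on the ball of radius $e^{-n^{1/4}}$ around $W^T\phi(x_i)$. Full-batch BP on this network uses one pass per step, after an initial pass.

**Theorem 3.** *Suppose that each class has at least $n/3$ samples and that $n\le bm\le3n\ln n$. If $L\le\log^*n-\log^*(bm/n)-C$, then every $L$-pass learner fails w.h.p. to output a pair $(W,h)$ that stores the data.*

This is the law of Thm. 1.II, with the number $bm$ of first-layer weights in place of the width. The proof is in App. D.

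**Conclusion.** The gap between Hebbian and optimized weights is a matter of depth. Each layer takes one more logarithm of the overhead, and $\log^*n+\Theta(\varepsilon^{-1/3})$ layers come within $\varepsilon$ of capacity. Gradient methods obey the same limits.

**Limitations.** Like the main theorem of Wu et al., these results concern the training set and do not bound test error. The features are Gaussian, and $\varepsilon$ is fixed as $n$ grows. The gains use the sample's label, so they are a local teaching signal. The lower bounds count sequential rounds, so an epoch of minibatch updates counts as many passes. We report no experiments.

## A Decomposing a Pass

**Assumptions and Notations.**

1. $|v|$ is the Euclidean norm and $\|M\|$ is the operator norm. On $\mathbb R^n$ we write $\langle v,v'\rangle_n=v^Tv'/n$ and $\|v\|_n=|v|/\sqrt n$.
2. Scalar functions act coordinatewise, and $t_\pm=\max(\pm t,0)$. The standard normal upper tail is $\Psi$. The constants $c,C$ may change from line to line.
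3. In every application $L\le\ln n$ and $m\ge n^{4/5}$. Thus $N:=bL\le n^{1/4}$ for large $n$.
4. We condition on the learner's own randomness. After orthonormalizing and adding dummy queries, pass $l$ uses blocks $U_l,V_l$ of $b$ columns each. The columns of $[U_1,\dots,U_L]$ are orthonormal, as are those of $V=[V_1,\dots,V_L]$. We choose the last block $V_L$ so that the output lies in the span of $V$.
5. $P_l$ and $Q_l$ project onto the spans of $U_1,\dots,U_l$ and $V_1,\dots,V_l$, respectively.

**Lemma 1.** *On an enlarged probability space,*

$$AV_l=D_l+G_l-E_l, \tag{2}$$

*where $D_l=P_lAV_l$ is known before $V_l$ is queried, $G_l$ is a standard Gaussian matrix independent of everything before that query, and $E_l=P_lG_l$. Write $D,G,E$ for the concatenated blocks. Given $A$, the matrix $E$ is standard Gaussian in a subspace of dimension at most $N^2$. W.h.p.,*

$$\|D\|\le\sqrt m+n^{1/3},\qquad\|E\|_F\le n^{1/3}. \tag{3}$$

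*Proof.* Suppose the queries so far have projections $P,Q$. Given the answers, the unseen block $P^\perp AQ^\perp$ is standard Gaussian. This follows by induction, because each query is determined by the past and orthogonal components of a Gaussian are independent.

Take independent standard Gaussian matrices $H_l',G_l'$, and set

$$H_l=Q_{l-1}^\perp A^TU_l+Q_{l-1}H_l',\qquad G_l=P_l^\perp AV_l+P_lG_l'.$$

Each is standard Gaussian and independent of its past. This gives (2) and the law of $E$.

For coefficients $\theta=(\theta_1,\dots,\theta_L)$,

$$D\theta=\sum_jU_jU_j^TA\sum_{k\ge j}V_k\theta_k=\sum_jU_j\,(Q_{j-1}^\perp H_j)^T\,V\theta .$$

Hence $\|D\|\le\|[H_j]_j\|+\|[Q_{j-1}H_j']_j\|_F$. The first term is the norm of an $m\times N$ Gaussian matrix, so it is at most $\sqrt m+\sqrt N+n^{1/4}$ w.h.p. The second term and $\|E\|_F$ both have mean square at most $N^2\le\sqrt n$. Markov's inequality gives (3). ∎

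## B Proof for Theorem 1

**Two Basic Facts.** Let $A'$ consist of $m'\ge\sqrt n$ unused columns of $A$, and let $u\ne0$ be independent of them. Put $\hat u=u/|u|$ and $h=A'^T\hat u$. Then $A'h=|h|^2\hat u+|h|(I-\hat u\hat u^T)g$ for a standard Gaussian $g\in\mathbb R^n$. Thus

$$\frac{A'A'^Tu}{m'}=\lambda u+\mu\,\|u\|_n\sqrt{\frac n{m'}}\;g, \tag{4}$$

where the scalars $\lambda,\mu$ are within any fixed distance of $1$ with probability $1-O(1/m')$.

Next, a standard normal $g_1$ has $\mathbb E(|g_1|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Below, $\operatorname{abs}(g)$ is the coordinatewise absolute value. By Gaussian concentration, with probability at least $1-e^{-\sqrt n/2}$,

$$\|(\operatorname{abs}(g)-t)_+\|_n\le e^{-t^2/4}+n^{-1/4}. \tag{5}$$

**Lemma 2.** *Fix $\kappa>0$ and $\beta\in(0,1]$, and let $C_0=2^{12}$. Let $a\ge C_0/\beta$ and $J\ge1$ satisfy $\exp^{(J)}(a)\ge n$. Suppose that $\beta n$ features are unused and that the current scores $z=Aw$ satisfy*

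$$\|(\kappa-z)_+\|_n^2\le\frac{\beta\kappa^2}{C_0\,a}.$$

*Then w.h.p. at most $J$ more closed-form layers store the data.*

*Proof.* Set $\kappa_j=2^{-j}\kappa$ and $m_j=\lfloor2^{-j-1}\beta n\rfloor$. Set $a_0=\min(a,\ln n)$ and $a_{j+1}=\min(e^{a_j},\ln n)$. This sequence reaches $\ln n$ at some $j\le\min(J-1,\log^*n)$. Up to that point $m_j\ge2^{-j-2}\beta n\ge\sqrt n$.

Layer $j=0,1,\dots$ takes $m_j$ unused features, gains $u_j=(\kappa_j-z)_+$ and weight $2A'^Tu_j/m_j$. We show by induction that

$$\rho_j:=4\|u_j\|_n\sqrt{n/m_j}\le\frac{\kappa_{j+1}}{2\sqrt{a_j}}. \tag{6}$$

The hypothesis gives (6) for $j=0$. By (4), the scores after layer $j$ are at least $\kappa_j-\rho_j\operatorname{abs}(g)$. Therefore

$$u_{j+1}\le\frac{\kappa_{j+1}}{2\sqrt{a_j}}\,\big(\operatorname{abs}(g)-2\sqrt{a_j}\big)_+ .$$

If $a_j=\ln n$, the right side vanishes w.h.p., and the data are stored.

Otherwise (5) gives $\|u_{j+1}\|_n\le\kappa_{j+1}/(\sqrt{a_j}\,a_{j+1})$. This implies (6) for $j+1$ whenever $a_ja_{j+1}\ge2^{j+11}/\beta$. That condition holds because $a_j\ge2^ja$. The failure probabilities sum to $o(1)$. ∎

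**Proof of Parts I and II.** Use gains equal to one on $m'$ features. By (4), the scores are $z=\lambda+\mu\sqrt{n/m'}\,g$.

If $L=1$, take $m'=m$. Since $\max_i|g_i|\le\sqrt{2\ln n}$ w.h.p., all scores are positive.

Otherwise take $m'=m-n$. For fixed $\kappa\le1/4$ and $m'\ge n$, inequality (5) gives w.h.p.

$$\|(\kappa-z)_+\|_n^2\le8e^{-(1-2\kappa)^2m'/(2n)}+8n^{-1/2}.$$

In Part I, a small $\kappa$ makes this $o(1/\ln^{(L-1)}n)$. Apply Lemma 2 with $\beta=1$, $a=\ln^{(L-1)}n$ and $J=L-1$.

In Part II, suppose first that $m/n$ exceeds a large constant. Apply Lemma 2 with $\kappa=1/4$, $\beta=1$, $a=m/n$ and $J=\log^*n-\log^*a+1$. For bounded $m/n$, Part II follows from Part III with $\varepsilon=\varepsilon_0/2$. ∎

**Reducing Part III to One Sample.** Let $g_1,\dots,g_T$ be independent standard normals, and let $\omega$ be an independent finite Gaussian vector. Call $e_1,\dots,e_T$ *admissible* if they are orthonormal in $L^2$ and each $e_l$ is a Lipschitz function of $(g_1,\dots,g_{l-1},\omega)$.

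**Lemma 3.** *Fix admissible $e_l$ and numbers $\sigma_l$, $\kappa$ and $\delta>0$. Put $Z=\sum_l\sigma_l(g_l+\sqrt\delta\,e_l)$. Some closed-form network of depth $T$ on $\lfloor\delta n\rfloor$ features satisfies $\|(\kappa-Aw)_+\|_n^2\to\mathbb E(\kappa-Z)_+^2$ in probability.*

*Proof.* Give each sample its own copy of $\omega$. Recursively set $u_l=e_l(\hat g_1,\dots,\hat g_{l-1},\omega)$, sample by sample. Let $w_l$ be $A^Tu_l$ orthonormalized against the earlier weights, and put $\hat g_l=Aw_l-\sqrt\delta\,u_l$.

Apply Lemma 1 with $b=1$ and $V_l=w_l$. We show by induction that $\|\hat g_l-G_l\|_n\to0$.

The induction hypothesis and the law of large numbers make $u_1,\dots,u_l$ asymptotically orthonormal for $\langle\cdot,\cdot\rangle_n$. So $\|\sqrt n\,U_l-u_l\|_n\to0$. Each $A^TU_j$ lies in the span of $w_1,\dots,w_j$. Hence $D_l=|Q_{l-1}^\perp H_l|\,U_l$, and $\|D_l-\sqrt\delta\,u_l\|_n\to0$. Now (2) and (3) complete the induction.

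Take $w=\sum_l\sigma_lw_l$ and apply the law of large numbers once more. ∎

**Lemma 4.** *For all small $r>0$ there are $T\le C/r$, $\delta\in[\frac12,\frac12+Cr^3]$, $\kappa\ge cr^4$, admissible $e_l$ with $e_1=1$, and numbers $\sigma_l$ such that $\mathbb E(\kappa-Z)_+^2\le4r^{16}$.*

*Proof.* **Step 1: The target.** Let $X_t$ be Brownian motion on $[0,1]$, with filtration $\mathcal F_t$. Let $K$ be the largest integer with $2^Kr\le1$. For $0\le k\le K$ put

$$r_k=2^kr,\qquad s_k=c_0\,8^{-k}r,\qquad\tau_k=1-s_k^2,$$

where $c_0$ is a small constant. Put $\kappa=s_K$, so that $c_0r^4\le\kappa\le8c_0r^4$. Let $f(x)=x_+$ for $|x|\ge r$, and let $f(x)=(x+r)^2/(4r)$ for $|x|<r$. Define

$$Y=\max\Big\{X_1+\kappa,\ \max_k\min(X_{\tau_k},r_k)\Big\},\qquad B=f(Y),\qquad\delta=\mathbb EB^2 .$$

Since $f(x)\ge x_+$, we have $B-X_1\ge\kappa$ and $\delta\ge\frac12$.

**Step 2: The width.** First, $\mathbb Ef(X_1+\kappa)^2\le\frac12+Cr^3$. Now suppose that $Y=\min(X_{\tau_k},r_k)>X_1+\kappa$, and put $\Delta_k=X_{\tau_k}-X_1$. Then

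$$B^2-f(X_1+\kappa)^2\le2r_k(\Delta_k)_+\,\mathbf 1\{-r<X_{\tau_k}<r_k+\Delta_k\}.$$

The variable $X_{\tau_k}$ has density at most $1$ and is independent of $\Delta_k$. So the right side has mean at most $Cr_k^2s_k\le C2^{-k}r^3$. Summing over $k$ gives $\delta\le\frac12+Cr^3$.

**Step 3: The remaining variance.** Let $M_t=\mathbb E[B\mid\mathcal F_t]$. Let $\dot B_t$ be the derivative of $B$ when all $X_u$ with $u>t$ are shifted together. For a Lipschitz function $B$ of finitely many Brownian values, the Clark–Ocone formula gives

$$v(t):=\mathbb E(B-M_t)^2=\int_t^1\Gamma(u)\,du,\qquad\Gamma(t)=\mathbb E\big[\,\mathbb E[\dot B_t\mid\mathcal F_t]^2\,\big].$$

Here $0\le\dot B_t\le f'(Y)\le\mathbf 1\{Y>-r\}$. Also, $Y-X_1\le\kappa+\max_{u\ge\tau_0}(X_u-X_1)$. This bound has mean $O(s_0)$ and depends only on the increments after $\tau_0$. Since $X_{\tau_0}$ has density at most $1$,

$$\Pr[Y>x]\le\Pr[X_1>x]+Cs_0\quad\text{for every }x. \tag{7}$$

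Write $s=\sqrt{1-t}$. We bound $\Gamma(t)$ in three ways.

(a) By symmetry, $\mathbb Ef'(X_1)=\frac12$. Moreover $\mathbb E[f'(X_1)(1-f'(X_1))]\ge cr$. For small $c_0$, (7) then gives $\Gamma(t)\le\mathbb Ef'(Y)^2\le\frac12-cr$.

(b) By (7), the event $\{Y>-r\}$ exceeds $\{X_1>0\}$ by probability at most $Cr$. Also $\mathbb E\big[\Pr[X_1>0\mid\mathcal F_t]^2\big]=\frac12-\frac{\arccos t}{2\pi}$. So $\Gamma(t)\le\frac12-cs+Cr$.

(c) Let $s<s_k$. Consider the event that $0<X_{\tau_k}<r_k$ and that $X_u<X_{\tau_k}-s_k$ for all $u\in[1-s_k^2/64,1]$. By independence and Brownian scaling, it has probability at least $cr_k$. On this event $Y>0$, and no time after $\tau_k$ attains the maximum, so $\dot B_t=0$. Hence $\Gamma(t)\le\frac12-cr_k+Cr$.

A convex combination with (a) removes the term $Cr$ from (b) and (c). Integrating, we obtain

$$2v(t)\le s^2(1-c\gamma)\quad\text{for each }\gamma\in\{r,s\}\cup\{r_k:s<s_k\}. \tag{8}$$

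**Step 4: The depth.** Set $t_0=0$ and $t_{l+1}=\mathbb EM_{t_l}^2/\delta$. Then $1-t_{l+1}=v(t_l)/\delta\le2v(t_l)$. By (8), the quantity $s=\sqrt{1-t_l}$ strictly decreases, at the following rates.

- While $s\ge r$, each step increases $1/s$ by a constant. This takes $O(1/r)$ steps.
- Another $O(1/r)$ steps bring $s$ below $s_0$.
- Passing from below $s_k$ to below $s_{k+1}$ takes $O(1/r_k)$ steps. These counts sum to $O(1/r)$.
- Below $s_K$ the decay is geometric, because $r_K>1/2$.

Hence $1-t_T\le r^{16}$ for some $T\le C/r$.

**Step 5: The gains.** With $M_{t_{-1}}=0$, put

$$\sigma_l=\sqrt{t_l-t_{l-1}},\qquad g_l=-\frac{X_{t_l}-X_{t_{l-1}}}{\sigma_l},\qquad e_l=\frac{M_{t_{l-1}}-M_{t_{l-2}}}{\sqrt\delta\,\sigma_l}.$$

The $e_l$ are orthonormal by the martingale property and the choice of the $t_l$, and $e_1=1$. Each is a Lipschitz function of finitely many values of $X$ up to time $t_{l-1}$. Those values are linear in $g_1,\dots,g_{l-1}$ and in independent Brownian bridge values, which form $\omega$. So the $e_l$ are admissible.

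Finally, $Z=M_{t_{T-1}}-X_{t_T}$ is within $\sqrt{v(t_{T-1})}+\sqrt{1-t_T}\le2r^8$ of $B-X_1$ in $L^2$. Since $B-X_1\ge\kappa$, the lemma follows. ∎

**Proof of Part III.** Take $r=c\,\varepsilon^{1/3}$, with $c$ small enough that $\delta\le\frac12+\frac\varepsilon2$. By Lemmas 3 and 4, $O(\varepsilon^{-1/3})$ layers achieve $\|(\kappa-z)_+\|_n^2\le5r^{16}$ w.h.p. They leave $\beta n$ features unused, where $\beta=\varepsilon/2$.

We have $\beta^2\kappa^2/C_0^2\ge cr^{14}\ge5r^{16}$ for small $\varepsilon$. So Lemma 2 applies with $a=C_0/\beta$ and $J=\log^*n$. ∎

## C Proof for Theorem 2

**Assumptions and Notations.**

1. Extra features and passes can be ignored. We may therefore take $L$ as large as the theorem allows, and likewise $m$ in Parts I and III. Then $n/2\le m\le3n\ln n$.
2. Put $\delta'=(\sqrt m+n^{1/3})^2/n$. We work on the event (3), so $\|D\theta\|_n^2\le\delta'|\theta|^2$.
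3. The *error set* of $w$ is $\{i:(Aw)_i\le0\}$. Let $p_l$ be the least fraction of errors over all $w$ in the span of $V_1,\dots,V_l$. Thus $p_0=1$.

**Lemma 5.** *W.h.p., for all $1\le l<L$ and $0<p\le p_{l-1}$,*

$$p_l\ge p\,\Psi\big(\sqrt{\delta'/p}\big)-n^{-1/12}.$$

*Proof.* Condition on everything before $G_l$. By Sauer's lemma, vectors $w'$ in the earlier span have at most $(n+1)^N$ different error sets $S$. Take a $1/n$-net of the unit sphere of $\mathbb R^b$ with at most $(3n)^b$ points.

Fix $S$ and a net point $\theta'$, and put $d=D_l\theta'$ and $\eta=n^{-1/12}$. The function $t\mapsto\Psi(\sqrt t)$ is convex and decreasing. So the expected number of $i\in S$ with $d_i+(G_l\theta')_i\le-\eta$ is at least

$$\sum_{i\in S}\Psi(|d_i|)-\frac{n\eta}2\ \ge\ |S|\,\Psi\big(\sqrt{n\delta'/|S|}\big)-\frac{n\eta}2 .$$

By Hoeffding's inequality and a union bound, w.h.p. all these counts are within $n^{5/6}$ of their means.

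Now let $w=w'+\sigma V_l\theta$, with $\sigma\ge0$ and $|\theta|=1$. Let $\theta'$ be the net point nearest to $\theta$. By (2) and (3), $AV_l\theta$ is within Euclidean distance $2n^{1/3}$ of $(D_l+G_l)\theta'$. They therefore differ by more than $\eta$ in at most $4n^{5/6}$ coordinates. Every other sample counted above is an error of $w$. ∎

**Lemma 6.** *Fix $\xi>0$ and let $a\le(2-\xi)\ln n$. If $p_{L-1}\ge\delta'/a$, then the learner fails w.h.p.*

*Proof.* Write the output as $w'+\sigma V_L\theta$, as above. It is determined before $G_L$. Put $d=D_L\theta$ and $g=G_L\theta$.

The error set $S$ of $w'$ has $|S|\ge n\delta'/a$. So $d_i^2$ averages at most $a$ over $S$. By Markov's inequality, $\Omega(n/\ln n)$ samples in $S$ have $d_i^2\le(2-\xi/2)\ln n$. From these, discard the at most $n^{3/4}$ samples with $(P_L)_{ii}>n^{-1/2}$.

On the samples that remain, w.h.p. $\max_i|(P_Lg)_i|=o(1)$ and $\min_ig_i=-(1-o(1))\sqrt{2\ln n}$. By (2), one of them has $(AV_L\theta)_i<0$. It is an error of the output. ∎

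**Combining the Two Lemmas.** Choose a constant $a^*>1$ such that $\Psi(\sqrt a)\ge2ae^{-a}$ for all $a\ge a^*$. For $a^*\le a\le\ln\ln n$, Lemma 5 shows that $p_{l-1}\ge\delta'/a$ implies $p_l\ge\delta'/e^a$. We iterate this and finish with Lemma 6. The learner therefore fails w.h.p. if, for some $T<L$ and $a\ge a^*$,

$$p_T\ge\delta'/a\qquad\text{and}\qquad\exp^{(L-T)}(a)\le n. \tag{9}$$

The second condition holds whenever $L\le T+\log^*n-\log^*a-1$.

**Proof of Parts I and II.** Part I for $L=1$ is Lemma 6. For $L\ge2$, Lemma 5 gives $p_1\ge(\ln^{(L-1)}n)^{-1+\varepsilon/2-o(1)}$. So (9) holds with $T=1$ and $a=\ln^{(L-1)}n$.

Part II is (9) with $T=0$ and $a=\max(\delta',a^*)$. ∎

**Lemma 7.** *Let $m=\lfloor(\frac12+\varepsilon)n\rfloor$ with $\varepsilon$ small. Let $T=\lfloor c_1\varepsilon^{-1/3}\rfloor$ for a small absolute constant $c_1$. Then $p_T\ge\varepsilon^5$ w.h.p.*

*Proof.* Suppose that $w=\sum_{k\le T}V_k\theta_k$, with $|\theta|=1$, errs on a set $S$ of fewer than $\varepsilon^5n$ samples. Put

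$$g=\sum_kG_k\theta_k,\qquad s_l^2=\sum_{k>l}|\theta_k|^2,$$

so that $s_0=1$ and $s_T=0$. We will show that $s_l$ cannot fall this quickly. For an index $l$ with $s:=s_l\ge\varepsilon^{1/3}$, write $g=\zeta+s\xi$, where $\zeta=\sum_{k\le l}G_k\theta_k$.

**Step 1: Two uniform estimates.** Both hold w.h.p. for all $\theta$ at once.

First, the empirical law of $(\zeta_i,\xi_i)$ approaches $N(0,1-s^2)\otimes N(0,1)$, together with its second moments. Indeed, the rows of $G$ are independent standard Gaussians in at most $n^{1/4}$ dimensions. The VC theorem for intersections of two halfspaces controls the distribution functions, and $\|G^TG/n-I\|\to0$ controls the second moments. We may thus replace averages of almost everywhere continuous functions of quadratic growth by Gaussian expectations, up to $o(1)$.

Second, for both $\chi=1$ and $\chi=\mathbf 1\{\zeta<0\}$,

$$\Big\langle\sum_{k\le l+1}D_k\theta_k,\ \chi\xi\Big\rangle_n=o(1). \tag{10}$$

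To see this, condition on everything before $G_{l+1}$. This fixes $D_1,\dots,D_{l+1}$ and the at most $(n+1)^N+1$ possible vectors $\chi$. For each such $\chi$, the matrix

$$n^{-1}[D_1,\dots,D_{l+1}]^T\operatorname{diag}(\chi)\,[G_{l+1},\dots,G_T]$$

has centered Gaussian entries of variance $O(1/n)$. A union bound makes all these operator norms $O(N^{3/2}\sqrt{\ln n/n})=o(1)$.

**Step 2: There is little slack.** Put $R=Aw-g_+$. By (2), $D\theta=g_-+R+E\theta$. We have $\|g_-\|_n^2=\frac12+o(1)$ and $\|D\theta\|_n^2\le\frac12+\varepsilon+o(1)$. Hence $\|R\|_n\le2$ and

$$2\langle g_-,R\rangle_n+\|R\|_n^2\le\varepsilon+o(1).$$

Where $g_->0$ we have $R=Aw$, which is negative only on $S$. By Step 1, $\|g_-\mathbf 1_S\|_n^2\le\sqrt{3\varepsilon^5}+o(1)$. So $\langle g_-,R_-\rangle_n\le3\varepsilon^{5/4}$. For small $\varepsilon$, it follows that

$$\langle g_-,\operatorname{abs}(R)\rangle_n\le\varepsilon,\qquad\|R\|_n^2\le2\varepsilon. \tag{11}$$

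**Step 3: Only later passes can cancel noise.** By (3) and (10),

$$-\langle g_-+R,\ \chi\xi\rangle_n\le\sqrt{\delta'}\;s_{l+1}\,\|\chi\xi\|_n+o(1). \tag{12}$$

Take $\chi=1$. Gaussian integration by parts gives $-\mathbb E[g_-\xi]=s/2$. Thus $\sqrt{\delta'}\,s_{l+1}\ge s/2-\sqrt{2\varepsilon}-o(1)$. For small $\varepsilon$, this gives

$$s_{l+1}\ge s/2. \tag{13}$$

Now suppose $s\le\frac12$ and take $\chi=\mathbf 1\{\zeta<0\}$. Then $\|\chi\xi\|_n^2=\frac12+o(1)$, and

$$-\mathbb E[g_-\chi\xi]=s\Pr[\zeta<0,\ g<0]=s\Big(\frac12-\frac{\arcsin s}{2\pi}\Big)\ge\frac s2-Cs^2 .$$

When $\zeta_i<0$ we have $(g_-)_i\ge|\zeta_i|-s|\xi_i|$. So for every $i$,

$$\chi_i|\xi_i|\le\frac{(g_-)_i}s+\Big(2|\xi_i|-\frac{|\zeta_i|}s\Big)_+ .$$

The last term has mean square $O(s)$, since the limiting law of $\zeta$ has bounded density. Using (11) and $\varepsilon\le s^3$,

$$|\langle R,\chi\xi\rangle_n|\le\varepsilon/s+C\sqrt{\varepsilon s}\le Cs^2 .$$

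Substituting into (12) gives

$$s_{l+1}\ge s-Cs^2. \tag{14}$$

**Step 4: Counting passes.** By (13) and (14), we have $s_{l+1}>0$ and $1/s_{l+1}\le1/s_l+C$ whenever $s_l\ge\varepsilon^{1/3}$. Choose $c_1$ so that $1+CT\le\varepsilon^{-1/3}$. Induction gives $s_T\ge\varepsilon^{1/3}$, contradicting $s_T=0$. ∎

**Proof of Part III.** Apply (9) with the $T$ of Lemma 7 and $a=\varepsilon^{-5}$. The learner fails whenever $L\le\log^*n+T-\log^*(\varepsilon^{-5})-1$. For small $\varepsilon$, this bound is at least $\log^*n+\frac{c_1}2\varepsilon^{-1/3}$. ∎

## D Proof for Theorem 3

*Proof.* Apply Lemma 1 to the matrix $F$ with rows $\phi(x_i)^T$. The labels are known, so querying $F$ is equivalent to querying $A$. Put $\eta=e^{-n^{1/4}}$. Let $\mathcal S$ be the event that the learner succeeds, $\|F\|\le n$ and $\|D\|\le2\sqrt m$. The last two conditions hold w.h.p., so it suffices to show that $\Pr[\mathcal S]\to0$.

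**Step 1: Reduction to one fixed map.** Write $W=V\Theta$. Round $\Theta$ to a fixed grid, with Frobenius error at most $\eta/n^2$, and call the result $\tilde\Theta$. There are at most $\exp(O(n^{3/4}))$ possible maps $H(z)=h(\tilde\Theta^Tz)$.

If $\mathcal S$ holds and $\|E\|_F\le\eta/4$, then by (2) one of these maps labels every row of $D+G$ correctly. The event $\mathcal S$ is determined by $F$. Given $F$, the event $\|E\|_F\le\eta/4$ has probability at least $\exp(-O(n^{3/4}))$, by Lemma 1.

It is therefore enough to prove the following for each fixed $H$. The probability that $\|D\|\le2\sqrt m$ and $H$ labels every row correctly is at most $\exp(-n^{0.9})$.

**Step 2: Errors persist.** Let $q_{l,i}$ be the probability that $H$ mislabels row $i$ when its blocks after the $l$-th are replaced by independent standard Gaussians. Let $\bar q_l$ be the average over $i$. Then $\bar q_0\ge1/3$, and $\bar q_L$ is the fraction of mislabeled rows.

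Let $d_i$ be row $i$ of $D_l$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives

$$\mathbb E[\,q_{l,i}\mid\text{past}\,]\ge q_{l-1,i}^2\,e^{-|d_i|^2}.$$

When $\|D_l\|\le2\sqrt m$, the average of $|d_i|^2$ is at most $a_0:=\max(4bm/n,100)$.

Suppose that $\bar q_{l-1}\ge1/a$ with $a\ge a_0$. Then at least $n/(4a)$ rows have both $q_{l-1,i}\ge1/(2a)$ and $|d_i|^2\le4a^2$. So the conditional mean of $\bar q_l$ is at least

$$\frac{e^{-4a^2}}{16a^3}\ge2e^{-5a^2}.$$

Define $a_l=\exp(5a_{l-1}^2)$. Then $20a_l^2\le\exp(20a_{l-1}^2)$, so the hypothesis on $L$ gives $a_L\le\ln n$. The rows of $G_l$ are conditionally independent. By Hoeffding's inequality, $\bar q_l\ge1/a_l$ for every $l$, except with probability $L\exp(-2n/\ln^2n)\le\exp(-n^{0.9})$. In particular, $\bar q_L>0$. ∎
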